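# Fixed-margin matrix recursions from the binomial theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Harrison's method for exactly counting and sampling matrices with given row and column sums rests on two recursions, one for binary matrices and one for nonnegative integer matrices. We show that both follow in a few lines from the binomial theorem, applied to a two-term identity for a single column. The proof needs no classification of rows and no differential operators. We also give a self-contained derivation of the bounds on computation time.

## 1. A motivating example

The conditional volume test of Diaconis and Efron (1985) compares a contingency table with a uniformly random table having the same margins. To draw such a table row by row, one needs to know how many ways each row can be completed.

Take row sums $(2,2,2)$ and column sums $(2,2,1,1)$. Table 1 groups the eight possible first rows by the column sums they leave behind. It shows that there are $3+6\cdot4+6=33$ tables.

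**Table 1.** First rows for the margins $(2,2,2)$ and $(2,2,1,1)$

| First rows | Remaining nonzero column sums | Completions per row |
|---|---|---|
| 0011 | 2, 2 | 3 |
| 1010, 1001, 0110, 0101, 2000, 0200 | 2, 1, 1 | 4 |
| 1100 | 1, 1, 1, 1 | 6 |

Miller and Harrison (2013) found that the size of each group is a product of binomial coefficients, and built an efficient algorithm on this fact. The groups are awkward to describe, however: the second one contains both 1010 and 2000. We will obtain their recursions without ever forming the groups.

## 2. Overview

Write $\mathbb N=\{0,1,\ldots\}$. For row sums $\mathbf p\in\mathbb N^m$ and column sums $\mathbf q\in\mathbb N^n$, denote by $N(\mathbf p,\mathbf q)$ and $M(\mathbf p,\mathbf q)$ the numbers of binary and of $\mathbb N$-valued matrices with these margins. The main theorem of Miller and Harrison (2013), their Theorem 3.1, gives recursions for both numbers. Our purpose is to give a simpler proof of it.

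Section 3 explains the idea and states the theorem, together with the time bounds it implies. Section 4 describes a by-product. The entire proof of the theorem is in Section 5, and the bounds are derived in Section 6.

### 2.1. Previous work

Recursive counting of tables goes back at least to Gail and Mantel (1977). MacMahon (1915) expressed $N$ and $M$ as coefficients in products of elementary and complete symmetric polynomials; see also Stanley (1999, Propositions 7.4.1 and 7.5.1). We use this interpretation and the classical Pascal-type identities for these polynomials, proving both as we go. Computing either number is #P-complete even for margins written in unary [Liu and Meng (2026), who also report an independent proof by Panova].

The closest work consists of Miller and Harrison's own two proofs.

- Their *direct proof* (2011, Sections 5.1 and 5.2; shortened in 2013, Section 5) sums over first rows. It attaches a vector $\mathbf s$ to each row by solving a difference equation. It then counts the rows with a given $\mathbf s$, by constructing a selection procedure and showing that this produces each such row exactly once.
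- Their *generating function proof* (2011, Section 5.3) starts, as ours does, from MacMahon's interpretation. It introduces Hammond's differential operators and establishes a Leibniz rule and two power rules for them. The Leibniz rule again produces a sum indexed by first rows.

In the binary case, our argument is essentially their second proof with the operators removed. The substantive simplification is in the harder, $\mathbb N$-valued case. Both earlier proofs begin by removing the whole top entry of each column, so a column with sum $k$ has $k+1$ outcomes, which must later be collected. We remove only one unit. There are then two outcomes, and the binomial theorem does the collecting. The vector $\mathbf s$ appears as a list of summation indices, so there is no equation to solve for it and no correspondence with rows to verify.

We treat the column sums from largest to smallest, as Miller and Harrison's selection procedure does. That procedure can be recovered from our expansion by recording which factors supply which terms.

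## 3. Main results

### 3.1. Idea of the proof

Let $H_k$ be the generating polynomial of the $\mathbb N$-valued columns with sum $k$, with $x_i$ marking row $i$. Let $h_k$ be the part that does not involve $x_1$. A column either has top entry zero, or arises from a column with sum $k-1$ by adding one at the top. Hence $H_k=h_k+x_1H_{k-1}$.

The point is to leave $H_{k-1}$ unexpanded, so that it merges with the copies of $H_{k-1}$ already present. For the column sums of Section 1,

$$
H_1^2H_2^2=H_1^2(h_2+x_1H_1)^2=h_2^2H_1^2+2x_1h_2H_1^3+x_1^2H_1^4 .
$$

Since $H_1=h_1+x_1$, the coefficient of $x_1^2$ is $h_2^2+6h_2h_1^2+h_1^4$. These three terms are the three lines of Table 1.

### 3.2. Recursions, algorithm and bounds

Suppose that all column sums are at most $b$. Let $\bar{\mathbf q}=(r_1,\ldots,r_b)$, where $r_k$ is the number of columns with sum $k$. Reordering columns or deleting zero columns changes neither count, so we may write

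$$
\bar N(\mathbf p,\bar{\mathbf q})=N(\mathbf p,\mathbf q),\qquad \bar M(\mathbf p,\bar{\mathbf q})=M(\mathbf p,\mathbf q).
$$

When there are no rows, both counts are $1$ if $\bar{\mathbf q}=\mathbf 0$ and $0$ otherwise.

Put $L\mathbf p=(p_2,\ldots,p_m)$. For $\mathbf r,\mathbf s\in\mathbb N^b$, put $L\mathbf s=(s_2,\ldots,s_b,0)$ and

$$
|\mathbf s|=\sum_k s_k,\qquad \mathbf r\setminus\mathbf s=\mathbf r-\mathbf s+L\mathbf s,\qquad \binom{\mathbf r}{\mathbf s}=\prod_k\binom{r_k}{s_k}.
$$

Inequalities between vectors are read entrywise. The next three statements are due to Miller and Harrison (2013), and we keep their numbering.

**Theorem 3.1 (Recursions).** *For all $m\ge1$, $\mathbf p\in\mathbb N^m$ and $\mathbf r\in\mathbb N^b$,*

$$
\begin{aligned}
(1)\quad \bar N(\mathbf p,\mathbf r)&=\sum_{|\mathbf s|=p_1,\ \mathbf s\le\mathbf r}\binom{\mathbf r}{\mathbf s}\,\bar N(L\mathbf p,\mathbf r\setminus\mathbf s),\\[4pt]
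(2)\quad \bar M(\mathbf p,\mathbf r)&=\sum_{|\mathbf s|=p_1,\ \mathbf s\le\mathbf r+L\mathbf s}\binom{\mathbf r+L\mathbf s}{\mathbf s}\,\bar M(L\mathbf p,\mathbf r\setminus\mathbf s).
\end{aligned}
$$

Here $\mathbf s$ ranges over $\mathbb N^b$. Allowing longer vectors adds no terms, since in either sum the last nonzero entry $s_k$ must satisfy $s_k\le r_k$.

**Algorithm 3.2 (Counting).** Given margins with equal totals, evaluate the appropriate recursion at $(\mathbf p,\bar{\mathbf q})$. Keep each value in a lookup table so that it is computed only once, starting with the value $1$ for zero margins. In the binary case, store $0$ without evaluating the sum whenever the Gale–Ryser test fails.

This test says that, for equal totals and $p_1\ge\cdots\ge p_m$, a binary matrix exists exactly when $p_1+\cdots+p_j\le\sum_k r_k\min(j,k)$ for all $j\le\min(m,b)$ [Gale (1957), Ryser (1957)]. It serves only to skip work.

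Let $T(\mathbf p,\mathbf q)$ be the running time of the algorithm in either case, once Pascal's triangle has been tabulated through row $n$. The tabulation takes $O(n^3)$ time.

**Theorem 3.3 (Bounds).** *Let $a=\max p_i$, $b=\max q_j$, $c=\sum p_i=\sum q_j\ge2$ and $t_i=p_i+\cdots+p_m$. Then:*

1. $T(\mathbf p,\mathbf q)=O\Big((ab+c)(\log c)^3\sum_{i=1}^m\binom{p_i+b-1}{b-1}\binom{t_i+b-1}{b-1}\Big)$;
2. $T(\mathbf p,\mathbf q)=O\big(m(ab+c)(a+b)^{b-1}(b+c)^{b-1}(\log c)^3\big)$;
3. $T(\mathbf p,\mathbf q)=O\big(mn^{2b-1}(\log n)^3\big)$ *if $b$ is bounded;*
4. $T(\mathbf p,\mathbf q)=O\big(mn^{b}(\log n)^3\big)$ *if $a$ and $b$ are bounded.*

## 4. An application

Removing one unit at a time also gives recursions with a single summation index. They are not needed for Theorems 3.1 and 3.3.

For $0\le k\le b$, let $N_k(\mathbf p,\mathbf r)$ count the binary matrices whose first row vanishes in all columns with sum at most $k$. Let $M_k(\mathbf p,\mathbf r)$ count the $\mathbb N$-valued matrices whose first row vanishes in all columns with sum greater than $k$. Thus $N_0=\bar N$ and $M_b=\bar M$. At the other end, $N_b(\mathbf p,\mathbf r)=\bar N(L\mathbf p,\mathbf r)$ and $M_0(\mathbf p,\mathbf r)=\bar M(L\mathbf p,\mathbf r)$ if $p_1=0$, and both vanish if $p_1>0$.

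For $k\ge1$, choose which $s$ of the columns with sum $k$ have a nonzero top entry, and subtract one from those entries. This gives

$$
N_{k-1}(\mathbf p,\mathbf r)=\sum_{s}\binom{r_k}{s}N_k(\mathbf p',\mathbf r'),\qquad
M_k(\mathbf p,\mathbf r)=\sum_{s}\binom{r_k}{s}M_{k-1}(\mathbf p',\mathbf r').
\tag{4.1}
$$

Here $0\le s\le\min(p_1,r_k)$ and $\mathbf p'=(p_1-s,p_2,\ldots,p_m)$. The vector $\mathbf r'$ is obtained from $\mathbf r$ by subtracting $s$ from $r_k$ and, if $k>1$, adding it to $r_{k-1}$.

Miller and Harrison (2013, Section 3.2) recommend evaluating their sums in nested form. Equation (4.1) shows that inner sums can themselves be treated as matrix counts and stored. This lowers the exponent of $n$ in Theorem 3.3(3) when $b\ge4$.

**Proposition 4.1.** *If $b$ is bounded and no row sum is zero, then (4.1), with a lookup table, computes $N(\mathbf p,\mathbf q)$ or $M(\mathbf p,\mathbf q)$ in $O(n^{b+2}(\log n)^3)$ time.*

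The proof is at the end of Section 6.

## 5. Proof of recursions

We write $[\mathbf x^{\mathbf p}]$ for the coefficient of $x_1^{p_1}\cdots x_m^{p_m}$, and $F^{\mathbf r}$ for a product $F_1^{r_1}\cdots F_b^{r_b}$.

**Proof of Theorem 3.1.** Give a column $(u_1,\ldots,u_m)$ the weight $x_1^{u_1}\cdots x_m^{u_m}$. Let $E_k$ be the total weight of the binary columns with sum $k$, and $H_k$ that of the $\mathbb N$-valued columns with sum $k$. Let $e_k$ and $h_k$ be the corresponding polynomials for rows $2,\ldots,m$ alone. A matrix is a list of columns, and the product of their weights records its row sums. Hence

$$
\bar N(\mathbf p,\mathbf r)=[\mathbf x^{\mathbf p}]\,E^{\mathbf r},\qquad \bar M(\mathbf p,\mathbf r)=[\mathbf x^{\mathbf p}]\,H^{\mathbf r}.
\tag{5.1}
$$

Separating the monomials divisible by $x_1$ from the rest gives, for $k\ge1$,

$$
E_k=e_k+x_1e_{k-1},\qquad H_k=h_k+x_1H_{k-1},
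$$

where $e_0=H_0=1$. By the binomial theorem,

$$
E_k^{r_k}=\sum_{s_k=0}^{r_k}\binom{r_k}{s_k}x_1^{s_k}\,e_k^{r_k-s_k}\,e_{k-1}^{s_k},
\tag{5.2}
$$

$$
H_k^{r_k}H_k^{s_{k+1}}=\sum_{s_k=0}^{r_k+s_{k+1}}\binom{r_k+s_{k+1}}{s_k}x_1^{s_k}\,h_k^{r_k-s_k+s_{k+1}}\,H_{k-1}^{s_k}.
\tag{5.3}
$$

Multiply (5.2) over $k$. Apply (5.3) to $H^{\mathbf r}$ for $k=b,\ldots,1$ in turn, starting with $s_{b+1}=0$. Each step leaves a factor $H_{k-1}^{s_k}$ for the next step to absorb, and the last leaves $H_0^{s_1}=1$. The results are

$$
E^{\mathbf r}=\sum_{\mathbf s\le\mathbf r}\binom{\mathbf r}{\mathbf s}x_1^{|\mathbf s|}\,e^{\mathbf r\setminus\mathbf s},\qquad
H^{\mathbf r}=\sum_{\mathbf s\le\mathbf r+L\mathbf s}\binom{\mathbf r+L\mathbf s}{\mathbf s}x_1^{|\mathbf s|}\,h^{\mathbf r\setminus\mathbf s}.
$$

Now take the coefficient of $\mathbf x^{\mathbf p}$. Since $e_k$ and $h_k$ do not involve $x_1$, only the terms with $|\mathbf s|=p_1$ contribute. Applying (5.1) to all rows on the left, and to rows $2,\ldots,m$ on the right, gives (1) and (2). ∎

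## 6. Computation time

We follow Miller and Harrison's plan of multiplying the number of terms by the cost of a term, and claim no new idea here. We include the cost estimate, whose proof their 2013 paper defers to the 2011 preprint.

Operations on indices and addresses have unit cost, while arithmetic on counts is charged by bit length. Two $\ell$-bit integers can be multiplied in $O(\ell\log\ell\log\log\ell)$ time [Schönhage and Strassen (1971)]. In particular, for $1\le d\le c$, two integers of size at most $c^d$ can be added or multiplied in $O(d(\log c)^3)$ time.

**Proof of Theorem 3.3.** *Number of terms.* Passing from $\mathbf r$ to $\mathbf r\setminus\mathbf s$ lowers $\sum_k kr_k$ by $\sum_k k(s_k-s_{k+1})=|\mathbf s|$. So in every call with row sums $(p_i,\ldots,p_m)$, the $b$ nonnegative integers $r_1,2r_2,\ldots,br_b$ add up to $t_i$. There are therefore at most $\binom{t_i+b-1}{b-1}$ distinct such calls. Each examines at most $\binom{p_i+b-1}{b-1}$ vectors $\mathbf s$, namely those with $|\mathbf s|=p_i$.

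*Size of the numbers.* We have $|\mathbf r|\le\min(n,c)$ initially, and this persists because $|\mathbf r\setminus\mathbf s|=|\mathbf r|-s_1$. Iterating $s_k\le r_k+s_{k+1}$ shows that $r_k+s_{k+1}\le|\mathbf r|$. Thus every binomial coefficient needed has been tabulated, and their product in any term is at most $c^{|\mathbf s|}\le c^a$. Every matrix count is at most $c^c$, since row $i$ is specified by $p_i$ choices among at most $c$ nonzero columns. The same bound then holds for its terms and partial sums.

*Cost of a term.* A term needs at most $b$ multiplications of numbers up to $c^a$, followed by one multiplication and one addition of numbers up to $c^c$. Generating and testing $\mathbf s$ and looking up $\mathbf r\setminus\mathbf s$ take $O(b\log c)$ time, using one binary trie for each $i$. The total is $O((ab+c)(\log c)^3)$. This also covers the Gale–Ryser test, which is made once per distinct call. Working from a list of the at most $c$ nonzero row sums, it takes $O(c\log c)$ time, including sorting.

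Multiplying the cost by the number of terms gives (1). The inequality $\binom{y+b-1}{b-1}\le(y+b)^{b-1}$, with $p_i\le a$ and $t_i\le c$, gives (2). Substituting $a\le c\le bn$ in (2) gives (3), and keeping $a$ bounded gives (4). ∎

**Proof of Proposition 4.1.** While row $i$ is being processed, its remaining sum is some $\ell\in\{0,\ldots,p_i\}$, and $\sum_k kr_k=t_i-p_i+\ell\le c$. At most $(b+1)(p_i+1)\binom{c+b-1}{b-1}$ values are therefore stored for this row, each a sum of at most $p_i+1$ terms. All values are at most $c^c$, so a term costs $O(c(\log c)^3)$, as above. Since no $p_i$ is zero, $\sum_i(p_i+1)^2\le4c^2$. For bounded $b$ the total is $O(c^{b+2}(\log c)^3)$, and $c\le bn$. ∎
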